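# Worst-Case Limits of Asynchronous Triggering in Multi-agent Systems via Circular and Fractional Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how seldom the agents of a network can trigger if neighboring outputs must stay within $\varepsilon$ under all disturbances of size $\eta$. Each agent measures its own state, and fresh measurements reach the inputs only at events. All deterministic event-triggered and self-triggered protocols of this kind are compared. First, for identical minimum-phase linear agents with a uniform relative degree and unconstrained inputs, the best guaranteed inter-event time is found exactly. It depends on the graph only through the circular chromatic number $\chi_c$ and is NP-hard to compute. Then, controllable input-constrained driftless agents with a translation symmetry, such as unicycles, are treated as $\eta\to0$. Their best inter-event time is asymptotic to $\varepsilon/(\eta(2-1/\chi_c))$, and a distributed predictive controller approaches it. The least triggering rate of the busiest such agent is $(2-1/\chi_f+O(\chi_f^{-4/3}))\eta/\varepsilon$, where $\chi_f$ is the fractional chromatic number. Hence irregular triggering beats all periodic triggering on some graphs. Finally, for the same agents, the total saving over synchronous triggering is given by the independence number up to a logarithmic factor, which cannot be removed.

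## 1 Introduction

Distributed model predictive control (DMPC) lets each member of a multi-agent system (MAS) solve its own optimal control problem (OCP) and share the resulting plan. Every measurement, solution and transmission consumes energy, so much effort has gone into performing them only at selected instants. For instance, the authors in [1] derive aperiodic solving instants from a stability condition, and event-triggered DMPC for asynchronous agents is developed in [2]. Self-triggered schemes fix the next instant in advance. They are given in [3] for linear consensus, in [4] for a cost that prices communication, and in [5] for a min–max cost.

Chen and Li [6] treat disturbed nonlinear agents with a shrinking horizon and a generator that uses no neighbor information. They leave the conservativeness of the generator as an open issue. More recent event-triggered designs certify linear-quadratic performance [7] or optimal consensus of unknown agents [8]. These results are sufficient conditions. They do not say how far a trigger is from the best possible one, what is lost by ignoring the neighbors, or what is gained by asynchrony.

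The lack of such comparisons is noted in the survey [9]. Under Brownian noise, level triggering beats periodic triggering for one integrator [10], while the authors in [11] show that the order reverses in large consensus networks. For a single loop with adversarial disturbances, the limits of event triggering relative to periodic control are studied in [12].

Two ideas used below come from scheduling. Staggering sawtooth processes to lower their joint peak is classical in inventory theory [13, 14], and it underlies the two-agent case of our results. Circular and fractional colorings govern the scheduling of processes that are forbidden to operate together [15, 16].

Three difficulties arise in the control problem. An event-triggered agent conveys information even by staying silent. Neighbors may trigger together, at unequal rates, and in an order that keeps changing, so no coloring is given in advance. Moreover, a disturbed agent cannot wait for its turn, so the usual time sharing between independent sets is not available.

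This paper addresses these difficulties for the linear agents of Assumption 1 and the driftless agents of Assumption 2. To our knowledge, the following graph-dependent limits are new.

i) For both classes, the best guaranteed inter-event time is determined by the circular chromatic number (Theorem 2). The result is exact for linear agents and asymptotically exact, as $\eta\to0$, for driftless agents. The optimal generator needs a common clock and an offline coloring, but no state or neighbor data.

ii) For driftless agents and $\eta\to0$, the saving in the rate of the busiest agent is determined by the fractional chromatic number (Theorem 3). The estimate is within a factor of six on every graph and becomes exact as $\chi_f\to\infty$. It is obtained with a generator whose intervals shrink repeatedly.

iii) In the same setting, the saving in the total rate is determined by the independence number up to a logarithmic factor, and this factor is necessary (Theorem 4).

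*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_Q^2=x^TQx$, and $z_+=\max\{z,0\}$. For a graph, $\alpha$ is the largest size of an independent set and $\chi$ is the chromatic number. We use the following standard facts [17, 18].

- $1/\chi_c$ is the largest number such that the vertices have phases $\theta_i\in\mathbb R/\mathbb Z$ with adjacent phases at least that far apart.
- $1/\chi_f$ is the largest $p$ such that some random independent set contains each vertex with probability exactly $p$. Equivalently, $\chi_f$ is the largest sum of nonnegative vertex weights that give every independent set weight at most one.
- If the graph has an edge, then $2\le\chi_f\le\chi_c$ and $\lceil\chi_c\rceil=\chi$.

## 2 Preliminaries and Problem Statements

### 2.1 System Definition

Let $\mathcal G=(\mathcal M,\mathcal E)$ be a connected undirected graph on $M\ge2$ agents. Agent $i$ obeys

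$$x_i(k+1)=f_i(x_i(k),u_i(k))+\omega_i(k),\qquad u_i(k)\in\mathcal U_i,\quad \|\omega_i(k)\|\le\eta, \tag{1}$$

with state $x_i\in\mathbb R^n$ and output $Cx_i$. The initial states are fixed. We work under one of two assumptions.

**Assumption 1 (linear agents).** All agents have $f_i(x,u)=Ax+Bu$ and unconstrained inputs. There are an integer $d\ge1$ and a gain $K$ such that $A+BK$ is Schur, $CA^lB=0$ for $0\le l\le d-2$, and $CA^{d-1}(A+BK)=0$.

This covers square minimum-phase agents with uniform relative degree $d$, by taking $K=-(CA^{d-1}B)^{-1}CA^d$.

**Assumption 2 (driftless agents).** Each $\mathcal U_i$ is compact and contains $0$. Each $f_i$ is continuous and is $(1+L)$-Lipschitz in $x$. The agents may differ, and they satisfy:

1) $f_i(x,0)=x$.

2) There is a common unit vector $\nu$, with $\|C\nu\|=\|C\|=1$, such that $f_i(x+s\nu,u)=f_i(x,u)+s\nu$ for all $x,u$ and real $s$.

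3) For every $x$ and $\delta>0$, some finite admissible input sequence gives a nominal trajectory from $x$ that satisfies $\|C\hat x\|<\|Cx\|+\delta$ throughout and ends with $\|\hat x\|<\delta$.

The unicycles simulated in [6] satisfy Assumption 2; see Section 5.

### 2.2 Problem Formulation

A *protocol* is any deterministic rule of the following form. All agents trigger at $k=0$, and a common record of all broadcasts is kept.

1) At time $k$, agent $i$ decides whether to trigger from $x_i(0),\dots,x_i(k)$ and the record up to time $k-1$.

2) A triggering agent adds its whole state history to the record.

3) Every input $u_i(k)$ is a function of the record up to time $k$.

A choice of disturbances defines a *run*. Given $\varepsilon>0$, a protocol is *valid* if there is a time $k_0$ such that every run satisfies

$$\|C(x_i(k)-x_j(k))\|\le\varepsilon\qquad\text{for all }(i,j)\in\mathcal E,\ k\ge k_0. \tag{2}$$

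A protocol *guarantees* the inter-event time $H$ if, in every run, consecutive triggers of each agent are at least $H$ steps apart. Let $H^\star$ be the supremum of such $H$ over valid protocols. With $Z_i(T)$ the number of triggers of agent $i$ up to time $T$, define

$$r^\star=\inf\ \sup\ \max_i\ \limsup_{T\to\infty}\frac{Z_i(T)}T,\qquad r_\Sigma^\star=\inf\ \sup\ \limsup_{T\to\infty}\frac{\sum_iZ_i(T)}T .$$

Here each infimum is over valid protocols and each supremum is over runs. The objective is to determine these three quantities.

**Remark 1.** The class allows continuous monitoring of an agent's own state, broadcasts that reach everyone, and free input changes after any broadcast. It has two restrictions. Using a fresh measurement in an input counts as an event, and an agent learns the state of another agent only through that agent's triggering behavior. Our impossibility bounds remain true under additional state, input or communication constraints.

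## 3 Self-triggered DMPC Algorithm

This section specifies the local controller, the quantity that couples the triggers of neighbors, and three generators.

### 3.1 DMPC Optimization Problem

Under Assumption 2, fix a margin $\delta>0$ and a horizon $N$. At a trigger instant $t$, agent $i$ solves

$$\mathcal P_i:\quad\min_{\hat u_i}\ \sum_{l=0}^{N-1}\Big(\|\hat x_i(l)\|_{Q_i}^2+\|\hat u_i(l)\|_{R_i}^2+\sum_{j:(i,j)\in\mathcal E}\|\hat x_i(l)-\hat x_j^{ref}(l)\|_{Q_{ij}}^2\Big)$$

subject to

$$\begin{aligned}&\hat x_i(0)=x_i(t),\qquad \hat x_i(l+1)=f_i(\hat x_i(l),\hat u_i(l)),\qquad \hat u_i(l)\in\mathcal U_i,\\ &\|C\hat x_i(l)\|\le\|Cx_i(t)\|+\delta\quad(0\le l\le N),\qquad \|\hat x_i(N)\|\le\delta .\end{aligned}\tag{3}$$

The cost has the egoistic and altruistic terms of [6], with $\hat x_j^{ref}$ built from the latest plan of agent $j$. The analysis uses only (3), so any continuous cost may be substituted. The agent applies the $N$ optimal inputs and then the input $0$ until its next trigger.

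Under Assumption 1, the agent instead applies

$$u_i(t+l)=K(A+BK)^lx_i(t) \tag{4}$$

until its next trigger.

### 3.2 Asynchronous Information Ages

A *timetable* lists the trigger instants of every agent. For $k\ge1$, the *age* $a_i(k)$ is $k$ minus the last trigger instant of agent $i$ strictly before $k$. At a trigger instant, the age is therefore the length of the interval that has just ended.

Under Assumption 1, put

$$\Phi(a,a')=\eta\max_{\|v\|=1}\Big(\sum_{l=0}^{a+d-2}\|(CA^l)^Tv\|+\sum_{l=0}^{a'+d-2}\|(CA^l)^Tv\|\Big).$$

Under Assumption 2, put $\Phi(a,a')=\eta(a+a')$. In both cases $\Phi$ is symmetric and nondecreasing. A timetable is *admissible* if

$$\Phi(a_i(k),a_j(k))\le\varepsilon\qquad\text{for all }(i,j)\in\mathcal E\text{ and all large }k. \tag{5}$$

### 3.3 Self-Triggered Generator

**Generator G1.** Take phases $\theta_i\in[0,1)$ that attain $1/\chi_c$. Given an integer $H$, agent $i$ triggers at $0$ and at $\lfloor H\theta_i\rfloor+cH$ for $c=1,2,\dots$

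The other two generators use integers $s_1>\dots>s_P=g>0$. Put $\sigma_m=s_1+\dots+s_m$, $\sigma_0=0$ and $h=\sigma_P$. Ordinarily an agent triggers at every multiple of $h$. At such an instant it may start a *slip*, in which its next $P$ intervals are

$$h+s_1,\quad h+s_2,\quad\dots,\quad h+s_P .$$

A slip lasts $(P+1)h$ steps. It ends at a multiple of $h$ and saves exactly one trigger.

**Generator G2.** Given an integer $b\ge1$, take $P=2b-1$ and $s_m=(P+1-m)g$, so that $h=b(2b-1)g$. Draw offline an i.i.d. sequence of independent sets $I_0,I_1,\dots$, each containing every agent with probability $1/\chi_f$. At time $2ch$, every agent of $I_c$ that is not in the middle of a slip starts one.

**Generator G3.** Given $P$, take $s_m=2^{P-m}g$, so that $h=(2^P-1)g$. The agents of one maximum independent set slip without pause. The other agents never slip.

**Algorithm 1** (for agent $i$).

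1. Fix one of G1–G3 offline and set $t=0$.
2. Measure $x_i(t)$.
3. Solve $\mathcal P_i$ and send the plan to the neighbors. Under Assumption 1, use (4) instead.
4. Read the next trigger instant $t^+$ from the generator.
5. Apply the planned inputs in open loop until $t^+$, set $t\leftarrow t^+$, and return to step 2.

## 4 Analysis

We first reduce protocols to timetables and then optimize over timetables.

### 4.1 Recursive Feasibility and Reduction to Timetables

The first lemma finds a run in which silence carries no information.

**Lemma 1.** Every protocol has a run with the following property. For each $k\ge1$, the disturbances $\omega_i(s)$ with $s\ge k-a_i(k)$ can be changed arbitrarily, for all agents at once, without changing any input before time $k$.

*Proof.* We fix the disturbances gradually and maintain this invariant. After stage $k$, each $\omega_i$ is fixed exactly at the times before the latest trigger $\ell_i\le k$ of agent $i$, and all completions give the same record up to time $k$. This holds at stage $0$.

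Suppose it holds at stage $k-1$. All inputs up to time $k-1$ are then determined. Hence the decision of agent $i$ at time $k$, and its possible message, depend only on $\omega_i(\ell_i),\dots,\omega_i(k-1)$. If some choice of these values makes agent $i$ trigger, fix one such choice. Otherwise agent $i$ is silent for every choice, and we fix nothing. The invariant now holds at stage $k$.

Set to zero all values that are never fixed. For the resulting run, the claim at time $k$ is the invariant at stage $k-1$. ∎

**Lemma 2.** Under Assumption 1 or 2, every valid protocol has a run whose timetable is admissible.

*Proof.* Take the run of Lemma 1, an edge $(i,j)$ and a time $k\ge\max\{k_0,1\}$.

Under Assumption 1, the inputs from time $k$ onward do not affect $Cx_i(k+d-1)$. Therefore

$$Cx_i(k+d-1)=\bar y_i+\sum_{l=0}^{a_i(k)+d-2}CA^l\omega_i(k+d-2-l), \tag{6}$$

where the displayed disturbances can be chosen freely without changing $\bar y_i$ or $\bar y_j$. Thus the output difference can take both values $\bar y_i-\bar y_j\pm z$, for some $z$ with $\|z\|=\Phi(a_i(k),a_j(k))$.

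Under Assumption 2, set the last $a_i(k)$ disturbances of agent $i$ before time $k$ to $\pm\eta\nu$. Set the last $a_j(k)$ disturbances of agent $j$ to $\mp\eta\nu$. By the translation symmetry, the output difference at time $k$ takes both values $\bar y\pm z$, where $\bar y$ is fixed and $z=\eta(a_i(k)+a_j(k))C\nu$.

In either case, (2) and the triangle inequality give $\|z\|\le\varepsilon$. ∎

**Theorem 1.** Run Algorithm 1 with an arbitrary fixed timetable.

i) Under Assumption 1, if the timetable is admissible and has bounded intervals, then the protocol is valid and all states and inputs are bounded.

ii) Under Assumption 2, let $0<\delta<\varepsilon/8$ and $\varrho=\max\{2\varepsilon+2\delta,\max_i\|x_i(0)\|\}$. There is a horizon $N$, independent of $\eta$, for which (3) is feasible whenever $\|x_i(t)\|\le\varrho$. Fix any such $N$, and suppose that open-loop prediction errors over at most $N$ steps are at most $\delta$, which holds for all small $\eta$. If all intervals lie in $[N,2\varepsilon/\eta]$ and

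$$\eta(a_i(k)+a_j(k))\le\varepsilon-8\delta\qquad\text{for all }(i,j)\in\mathcal E\text{ and all large }k, \tag{7}$$

then $\mathcal P_i$ is recursively feasible and the protocol is valid.

*Proof.* i) We have $CA^{d-1}(A+BK)^a=0$ for $a\ge1$. Hence (4) gives (6) with $\bar y_i=0$, and (5) implies (2). The prediction error $\tilde x_i$ is bounded because the intervals are bounded. Boundedness of states and inputs then follows from $x_i(k+1)=(A+BK)x_i(k)-BK\tilde x_i(k)+\omega_i(k)$.

ii) The inequalities in Assumption 2.3) are strict, so an input sequence that works for $x$ also works near $x$. Finitely many such neighborhoods cover the ball of radius $\varrho$. Padding the sequences with zero inputs gives a common horizon $N$. The prediction error over at most $N$ steps is at most $\eta\sum_{l<N}(1+L)^l$, which is below $\delta$ for small $\eta$.

Let $t$ and $t+H$ be consecutive triggers, with $\|x_i(t)\|\le\varrho$. By (3) and $f_i(x,0)=x$,

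$$\begin{aligned}\|Cx_i(t+l)\|&\le\|x_i(t)\|+2\delta, &&0\le l\le N,\\ \|x_i(t+l)\|&\le2\delta+\eta(l-N), &&N\le l\le H.\end{aligned}\tag{8}$$

In particular $\|x_i(t+H)\|\le\varrho$, which proves recursive feasibility.

Now let $t>0$, let $H'$ be the interval ending at $t$, and let $k=t+l$ with $1\le l\le H$. If $l>N$, then $a_i(k-N)=l-N$. If $l\le N$, then $a_i(k-N)=H'+l-N$, while $\|x_i(t)\|\le2\delta+\eta(H'-N)$. In both cases (8) gives

$$\|Cx_i(k)\|\le4\delta+\eta\,a_i(k-N).$$

Adding this bound for two neighbors and applying (7) at time $k-N$ yields (2). ∎

### 4.2 Optimal Inter-event Time

**Lemma 3.** Let $H\ge1$ be an integer. If an admissible timetable eventually has no interval shorter than $H$, then

$$\Phi\big(H,\ H-\lfloor H/\chi_c\rfloor\big)\le\varepsilon. \tag{9}$$

Conversely, under G1 and for all large $k$, all ages are at most $H$, and the ages of neighbors differ by at least $\lfloor H/\chi_c\rfloor$. Hence G1 is admissible whenever (9) holds.

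*Proof.* Take a late window $\{k_1,\dots,k_1+H-1\}$. Each agent triggers at most once in it. Let $p_i$ be that instant, or $p_i=k_1$ if there is none. Let $\tilde a_i$ be the ages of the periodic timetable $p_i+H\mathbb Z$. We claim that

$$\tilde a_i(k)\le a_i(k)\qquad\text{for }k_1<k\le k_1+H.$$

If $k>p_i$, there is no trigger strictly between $p_i$ and $k$, so $a_i(k)\ge k-p_i=\tilde a_i(k)$. If $k\le p_i$, then $p_i$ is a true trigger and its predecessor is at most $p_i-H$. Thus $a_i(k)\ge k-p_i+H=\tilde a_i(k)$. The claim covers a whole period, so the periodic timetable is admissible.

Let $q$ be the least circular distance modulo $H$ between $p_i$ and $p_j$ over all edges. The phases $p_i/H$ show that $q/H\le1/\chi_c$, so $q\le\lfloor H/\chi_c\rfloor$. Choose an edge with $p_j\equiv p_i+q\pmod H$. At the triggers of agent $i$, the periodic ages on this edge are $H$ and $H-q$. Monotonicity of $\Phi$ gives (9).

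For the converse, put $q=\lfloor H/\chi_c\rfloor$. On an edge with $\theta_i\ge\theta_j$, we have $q\le H\theta_i-H\theta_j\le H-q$. These integer bounds also hold for $\lfloor H\theta_i\rfloor-\lfloor H\theta_j\rfloor$. For $k>2H$, the age $a_i(k)$ lies in $\{1,\dots,H\}$ and is congruent to $k-\lfloor H\theta_i\rfloor$ modulo $H$. So the two ages differ by at least $q$. ∎

**Theorem 2.**

i) Under Assumption 1, a valid protocol that guarantees the integer inter-event time $H\ge1$ exists if and only if (9) holds. In that case Algorithm 1 with G1 is such a protocol.

ii) Under Assumption 2, $H^\star\le\varepsilon/(\eta(2-1/\chi_c))$ for every $\eta$, and

$$\lim_{\eta\to0}\frac{\eta H^\star}{\varepsilon}=\frac1{2-1/\chi_c}.$$

Algorithm 1 with G1 approaches this limit.

*Proof.* Lemmas 2 and 3 show that (9) is necessary under either assumption. Under Assumption 1, sufficiency follows from Lemma 3 and Theorem 1.

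Under Assumption 2, (9) implies $\eta H(2-1/\chi_c)\le\varepsilon$. For the lower bound, fix $\delta$ and put $S=\lfloor(\varepsilon-8\delta)/\eta\rfloor$ and $H=\lfloor S/(2-1/\chi_c)\rfloor$. The integer $2H-S$ is at most $H/\chi_c$, so $2H-\lfloor H/\chi_c\rfloor\le S$. Thus G1 satisfies (7). Its intervals lie in $[H,2H]$, so Theorem 1 applies for small $\eta$. Let $\eta\to0$ and then $\delta\to0$. ∎

**Corollary 1.** For single integrators with unconstrained inputs and $C=I$,

$$H^\star=\Big\lfloor\frac{\lfloor\varepsilon/\eta\rfloor}{2-1/\chi_c}\Big\rfloor\qquad(\varepsilon\ge2\eta).$$

For $\varepsilon=5\eta$, deciding from the graph whether $H^\star\ge3$ is NP-complete.

*Proof.* Here $\Phi(a,a')=\eta(a+a')$, and the rounding argument above gives the formula. For $\varepsilon=5\eta$, the condition $H^\star\ge3$ means $\chi_c\le3$, that is, $\chi\le3$. Three-colorability is NP-complete [19]. ∎

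**Remark 2.** If all agents must trigger together, Lemma 2 replaces (9) by $\Phi(H,H)\le\varepsilon$. For driftless agents, the best synchronous interval is asymptotic to $\varepsilon/(2\eta)$, and the best synchronous rate is asymptotic to $2\eta/\varepsilon$ per agent. Savings below are measured from this rate.

### 4.3 Triggering Rate of the Busiest Agent

Theorem 2 shows that irregular triggering cannot improve the shortest interval. The next two lemmas show that the long-run rate behaves differently.

**Lemma 4.** Under G2 or G3, $a_i(k)+a_j(k)\le2h+g$ for every edge and every $k\ge1$.

*Proof.* Write the interval ending at a trigger $t>0$ as $h+s(t)$. We claim that triggers $t\le t'$ of two neighbors satisfy

$$t+s(t)-g\le t'-s(t'). \tag{10}$$

Divide time into cells $(ch,(c+1)h]$. An ordinary trigger lies at the right end of its cell and has $s(t)=0$. The $m$-th trigger of a slip started at $ph$ is $t=ch+\sigma_m$, with $c=p+m$ and $s(t)=s_m$. Both generators satisfy $\sigma_m+s_m-g\le h$. Hence every trigger in cell $c$ obeys

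$$ch\le t-s(t),\qquad t+s(t)-g\le(c+1)h.$$

This proves (10) when the cells differ, and also when $t'$ is ordinary. If the cells agree and $t$ is ordinary, then $t'=t$ and $s(t')\le g$, so (10) holds again.

It remains to consider two slip triggers in the same cell, with indices $m\le m'$. This cannot occur for neighbors under G3. Under G2, neighbors start their slips at different even multiples of $h$, so $m'\ge m+2$. Since $s_m-g=s_{m+1}$,

$$t+s(t)-g=ch+\sigma_{m+1}\le ch+\sigma_{m'-1}=t'-s(t').$$

Finally, given $k$, let $t\le t'$ be the first triggers of the two agents at or after $k$. Then

$$a_i(k)+a_j(k)\le a_i(t)+a_j(t)=2h+s(t)+s(t')-(t'-t)\le2h+g.\qquad∎$$

For the lower bounds, take an admissible timetable under Assumption 2 and discard its transient. Measure time in units of $\varepsilon/(2\eta)$, so that (5) reads $a_i+a_j\le2$. Every agent has a neighbor, so every interval has length at most $2$.

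Write the interval ending at a trigger $t$ as $1+e(t)$, and call $e(t)\le1$ its *excess*. Let $E_i$, $E_i^+$ and $E_i^-$ be the sums of $e$, $e_+$ and $(-e)_+$ over the triggers of agent $i$ up to time $T$. As $T\to\infty$,

$$E_i=E_i^+-E_i^-=T-Z_i(T)+O(1). \tag{11}$$

**Lemma 5.** Two triggers of neighboring agents, or two distinct triggers of one agent, satisfy

$$|t-t'|\ge e(t)+e(t'). \tag{12}$$

Consequently, if weights $w_i\ge0$ give every independent set weight at most one, then

$$\sum_iw_iE_i^+\le T/2+O(1). \tag{13}$$

*Proof.* Let $t\le t'$. If the interval ending at $t'$ starts at or after $t$, then $t'-t\ge1+e(t')\ge e(t)+e(t')$. Otherwise the agents are distinct, and their ages at time $t$ are $1+e(t)$ and $1+e(t')-(t'-t)$. Their sum is at most $2$, which is (12).

Call an agent *active* on $(t-e(t),t+e(t))$ for each of its triggers with $e(t)>0$. By (12), these intervals are disjoint for one agent, and the active agents form an independent set at each moment. Up to time $T$, agent $i$ is active for a duration $2E_i^++O(1)$. Integrating the total active weight gives (13). ∎

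**Theorem 3.** Under Assumption 2, for every $\eta$,

$$\frac\varepsilon\eta\,r^\star\ge2-\frac1{\chi_f}. \tag{14}$$

For every integer $b\ge1$,

$$\limsup_{\eta\to0}\frac\varepsilon\eta\,r^\star\le\min\Big\{2-\frac1{\chi_c},\ \Big(2+\frac1{b(2b-1)}\Big)\Big(1-\frac1{2(\chi_f+b-1)}\Big)\Big\}. \tag{15}$$

In particular, (14) is asymptotically attained when $\chi_f=\chi_c$, and on every graph

$$\limsup_{\eta\to0}\frac\varepsilon\eta\,r^\star\le2-\frac1{\chi_f}\max\Big\{\frac16,\ 1-2\chi_f^{-1/3}\Big\}. \tag{16}$$

*Proof.* Take the run of Lemma 2 and weights of total $\chi_f$. By (11) and (13), $\sum_iw_iZ_i(T)\ge(\chi_f-\frac12)T-O(1)$. So some agent has rate at least $1-1/(2\chi_f)$ in the rescaled time, which is (14).

The first term in (15) is achieved by G1, as in Theorem 2. For the second, consider one agent under G2. A slip lasts for $b$ draws. It is followed by a geometric number of unsuccessful draws, with mean $\chi_f-1$. These cycles are i.i.d., each draw lasts $2h$ steps, and each cycle saves one trigger. By the strong law of large numbers, almost every sequence $(I_c)$ gives every agent the rate

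$$\frac1h\Big(1-\frac1{2(\chi_f+b-1)}\Big).$$

Fix one such sequence, so that the protocol is deterministic.

Fix $\delta$ and take the largest integer $g$ with $\eta(2h+g)\le\varepsilon-8\delta$. All intervals lie in $[h,2h]$, so Lemma 4 and Theorem 1 give validity for small $\eta$. Moreover,

$$\frac{\varepsilon-8\delta}{\eta h}\to2+\frac1{b(2b-1)}\qquad\text{as }\eta\to0.$$

Letting $\delta\to0$ proves (15).

The second term in (15) is at most $2-\frac1{\chi_f+b-1}+\frac1{b(2b-1)}$. For $b=\lceil\chi_f\rceil\ge2$, this is at most $2-\frac1{2\chi_f}+\frac1{3\chi_f}$. For $b=\lceil\chi_f^{2/3}\rceil$, it is at most

$$2-\frac1{\chi_f}+\frac{b-1}{\chi_f^2}+\frac1{b^2}\le2-\frac1{\chi_f}+2\chi_f^{-4/3}.$$

Together these give (16). ∎

**Corollary 2.** Under Assumption 2, there are graphs $\mathcal G_q$, $q\ge1$, with $\limsup_{\eta\to0}(\varepsilon/\eta)r^\star\le1.86$ and the following property. In any valid protocol where each agent keeps its own fixed period, some agent has rate above $(2-\frac1{q+1})\eta/\varepsilon$. Thus the saving from periodic triggering tends to zero as $q\to\infty$, while irregular triggering asymptotically saves at least 7%.

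*Proof.* Take the Kneser graph whose vertices are the $q$-subsets of a $3q$-set, adjacent when disjoint. It has $\chi_f=3$ [18] and $\chi=q+2$ [20], so $\chi_c>q+1$. Use (15) with $b=3$. For the periodic protocol, apply Lemmas 2 and 3 with $H$ equal to the smallest period. ∎

### 4.4 Total Triggering Rate

We keep the rescaled time of Lemma 5. The next lemma shows that an agent can slip past a nearly periodic neighbor only slowly.

**Lemma 6.** For neighbors $i,j$ and every integer $b\ge4$,

$$E_i\le T/b+2^{b+2}(E_j^++E_j^-)+O(1).$$

*Proof.* Group the intervals of agent $i$ into consecutive blocks of $b$. Only blocks with positive total excess need to be counted. Let $t_0<\dots<t_b$ be the triggers of such a block. Let $\tau_0<\dots<\tau_p$ be the triggers of agent $j$, from the last one at or before $t_0$ to the first one at or after $t_b$. Put $\Delta=\sum_{v=0}^p|e(\tau_v)|$, so that $|\tau_v-\tau_0-v|\le\Delta$.

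Set $y_m=t_m-\tau_0-m$. We claim that, for $1\le m\le b$,

$$y_m-y_{m-1}=e(t_m)\le\operatorname{dist}(y_m,\mathbb Z)+2\Delta .$$

For $\Delta\ge1/2$, this follows from $e\le1$. Otherwise $t_m-\tau_0\in[0,p+\Delta]$ has a nearest integer $v\in\{0,\dots,p\}$, and (12) applied to $t_m$ and $\tau_v$ gives the claim.

With $z=\lfloor y_b\rfloor$, the claim implies

$$(z-y_{m-1})_+\le2(z-y_m)_++2\Delta .$$

Starting from $(z-y_b)_+=0$, we obtain $z-y_0\le2^{b+1}\Delta$. The total excess $y_b-y_0$ of the block is therefore at most $1+2^{b+1}\Delta$.

Each counted block is longer than $b\ge4$, so at most $T/b$ of them end by time $T$. A trigger of agent $j$ is used only by blocks within distance $2$ of it, hence by at most two counted blocks. Summing over the blocks proves the lemma. ∎

**Theorem 4.** Under Assumption 2, $(\varepsilon/\eta)r_\Sigma^\star\ge2M-\alpha$ for every $\eta$, and

$$\limsup_{\eta\to0}\frac\varepsilon\eta\,r_\Sigma^\star\le2M-\frac{\alpha}{2\log_2(4M/\alpha)}. \tag{17}$$

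The logarithm cannot be removed. If $M\ge256\alpha$ and $\mathcal G$ consists of an independent set of size $\alpha$ completely joined to a clique of size $M-\alpha$, then for every $\eta$,

$$\frac\varepsilon\eta\,r_\Sigma^\star\ge2M-1-\frac{22\,\alpha}{\log_2(M/\alpha)}. \tag{18}$$

*Proof.* The first bound follows from Lemma 2, (11) and (13) with $w_i=1/\alpha$.

Generator G3 has total rate $(M-\frac\alpha{P+1})/h$. Choosing $g$ as in Theorem 3 bounds the left side of (17) by

$$\Big(2+\frac1{2^P-1}\Big)\Big(M-\frac\alpha{P+1}\Big)\le2M+\frac M{2^P-1}-\frac{2\alpha}{P+1}.$$

Take $P=\lceil2\log_2(2M/\alpha)\rceil\ge2$. Then $\frac{2^P-1}{P+1}\ge2^{P/2-1}\ge M/\alpha$, so the right side is at most $2M-\frac\alpha{P+1}$. Since $P+1\le2\log_2(4M/\alpha)$, (17) follows.

For (18), take the run of Lemma 2, let $\mathcal K$ be the clique, and put $b=\lfloor\frac12\log_2(M/\alpha)\rfloor\ge4$. We show that

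$$\sum_iE_i\le T/2+4\alpha T/b+O(1). \tag{19}$$

We may assume $\sum_iE_i\ge0$. By (13), we have $\sum_{j\in\mathcal K}E_j^+\le T/2+O(1)$, and $E_i^+\le T/2+O(1)$ for every agent. Hence

$$\sum_{j\in\mathcal K}(E_j^++E_j^-)\le(\alpha+2)T/2+O(1).$$

As $|\mathcal K|\ge M/2$, some $j\in\mathcal K$ has $E_j^++E_j^-\le3\alpha T/M+O(1)$. Every $i\notin\mathcal K$ is a neighbor of this $j$. Using Lemma 6 and $\alpha/M\le4^{-b}$,

$$E_i\le T/b+12\cdot2^{-b}\,T+O(1)\le4T/b+O(1).$$

Adding the contribution of the clique gives (19). By (11), $(\varepsilon/\eta)r_\Sigma^\star\ge2M-1-8\alpha/b$. Finally, $b\ge\frac38\log_2(M/\alpha)$ yields (18). ∎

## 5 Illustrative Example

We apply the results analytically to the four unicycles of [6], omitting the box constraint on the state. With position $(p_1,p_2)$ and heading $\vartheta$, the nominal model is

$$p_1^+=p_1+0.5\,v\cos\vartheta,\qquad p_2^+=p_2+0.5\,v\sin\vartheta,\qquad\vartheta^+=\vartheta+0.5\,w,$$

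with $|v|\le1$, $|w|\le0.6$ and $\eta=10^{-4}$. All initial states in [6] have norm below $1.2$. The underlying graph is a four-cycle, so $\chi_c=\chi_f=\alpha=2$. We take the position as output and set $\varepsilon=0.6$.

(i) *Verification of Assumption 2.* Zero input keeps the state fixed, and translations along $p_1$ are symmetries. An agent reaches the origin, without increasing its distance from it, in three moves. It turns to a heading in $[-\pi/2,\pi/2]$ along the line to the origin, drives forward or backward, and turns to heading zero. Stabilizability of the linearization, which fails for this model, is not needed.

(ii) *A certified design.* Take $\delta=0.0105$, so that $\varrho=1.221$. The three moves need at most $10$, $3$ and $6$ steps, so $N=19$ suffices. After $l$ steps the heading error is at most $l\eta$, so the next step increases the state error by at most $\eta+0.5\,l\eta$. The error over $19$ steps is thus at most $104.5\,\eta<\delta$. Generator G1 with $H=3440$ and offsets $0,1720,0,1720$ gives

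$$\eta(a_i+a_j)\le0.516=\varepsilon-8\delta$$

for all large $k$. By Theorem 1, this protocol is valid.

(iii) *Comparison.* No valid synchronous protocol guarantees more than $3000$ steps, and no valid protocol at all guarantees more than $4000$. Hence $3440\le H^\star\le4000$. In general, the intervals of Algorithm 1 grow like $1/\eta$ with a fixed horizon. Tests that apply a Gronwall bound over the whole interval, as in [6], allow only $O(\log(1/\eta))$ steps, although they certify a different closed-loop property.

## 6 Conclusions

For worst-case agreement between neighbors, the best guaranteed inter-event time is set by the circular chromatic number. This holds exactly under Assumption 1 and in the small-disturbance limit under Assumption 2. For this criterion, a generator loses nothing by ignoring states and neighbors, provided that its phases are coordinated offline. For driftless agents, long-run rates are governed instead by the fractional chromatic number and the independence number, and shrinking intervals can outperform every periodic schedule.

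The limit of $(\varepsilon/\eta)r^\star$ is not determined exactly when $\chi_f<\chi_c$, and the saving in the total rate is determined only up to the stated factor. Non-minimum-phase agents, general nonlinear agents with drift, and stochastic disturbances are not covered.
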